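\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ADAVAW}{\texttt{Ada-VAW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Optimal Regret of Ada-VAW\\
for Piecewise Polynomial Trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{bw20} showed that their policy \ADAVAW{} forecasts a bounded sequence of
$k^{th}$ order total variation $C_n$ from noisy observations with dynamic regret
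$\tilde O(n^{\frac{1}{2k+3}}C_n^{\frac{2}{2k+3}})$, with high probability and
without knowing $C_n$. We give a short \emph{elementary} proof of this theorem,
for the same policy and the same tuning. The main observation is that whenever
the policy does not restart, its forecast is close to the endpoint of the least
squares fit on shorter windows. It follows that the policy pays $\tilde O(1)$ on
\emph{every} interval where the trend is nearly a polynomial, and it remains to
cut the horizon into few such intervals. The proof uses no minimax theory, Besov
spaces, online regret bounds or determinant evaluations. It also gives the same
rate on all subintervals simultaneously.
\end{abstract}

\section{Introduction}

A forecaster that tracks a trend of varying smoothness has to decide how much of
the past to use. The policy \ADAVAW{} of \citet{bw20} runs online polynomial
regression on a growing window and restarts when the wavelet coefficients of the
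residual become large. Their main theorem says that this attains the offline
minimax rate over higher order Total Variation (TV) classes, up to logarithms.
The purpose of this paper is to prove that theorem by a direct argument.

We first fix notation. Intervals $[a,b]$ consist of integers, and $[n]=[1,n]$.
The restriction of a sequence $v$ to an interval $I$ is $v_I$. The difference
operator is $(Dv)_i=v_{i+1}-v_i$, and $\|v\|_0$ counts nonzero entries. An integer
$k\ge0$ is fixed, and \emph{polynomial} always means of degree at most $k$. We
write $A\lesssim A'$ if $A\le cA'$ with $c$ depending only on $k$. Matrix norms
are operator norms, and $\log$ is the natural logarithm.

\noindent\textbf{Forecasting problem.}
An unknown sequence $\theta\in\R^n$ is fixed in advance. In round $t$ the learner
announces $\hat y_t$ and then sees $y_t=\theta_t+\epsilon_t$. Its dynamic regret
on an interval $U\subseteq[n]$ is
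\[
  R(U)=\sum_{t\in U}(\hat y_t-\theta_t)^2 .
\]
The aim is to bound $R([n])$ in terms of the $TV^k$ distance
$C=n^k\|D^{k+1}\theta\|_1$.

\section{Summary of results}

\noindent\textbf{Assumptions.} The setting is that of \citet{bw20}.
\begin{enumerate}
\item[(A1)] The horizon $n\ge2$, the order $k$ and the noise level $\sigma>0$
are known. The value of $C$ is unknown.
\item[(A2)] The $\epsilon_t$ are independent, and
$\mathbb E e^{s\epsilon_t}\le e^{s^2\sigma^2/2}$ for all real $s$.
\item[(A3)] $\|\theta\|_\infty\le B$.
\end{enumerate}

\noindent\textbf{Contributions.}
\begin{itemize}
\item We reprove Theorem~3 of \citet{bw20}, with explicit dependence on $B$,
$\sigma$ and the logarithms (Theorem~\ref{thm:main}). The only outside inputs are
the subgaussian tail bound and the definition of the wavelet transform.
\item The same argument gives the rate on every subinterval at once. It also
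recovers their bounds for exactly sparse, Sobolev and H\"older sequences
(Section~\ref{sec:ext}).
\end{itemize}

\noindent\textbf{Notes on key novelties.}
The last fitted value of a polynomial regression on the latest $j$ observations
is an inner product with a vector that is a polynomial on those $j$ points and
zero before them. This vector has $O(\log n)$ nonzero wavelet coefficients. If the
policy does not restart, all wavelet coefficients of its residual are small, so
the residual has a small inner product with this vector. Hence the policy's fit
is nearly as accurate at the current time as the fit on $j$ points, and the
analysis may choose $j$ with knowledge of $\theta$.

Wavelet sparsity is thus applied to a regression kernel, and we never need to
know how the wavelet coefficients of a $TV^k$ sequence decay. This removes Besov
spaces and minimax theory. Because the resulting bound holds round by round, we
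also need no regret bound for online regression. That removes the determinant
computations, whose role was to control the comparator in such a bound.

\section{Related Work}

\noindent\textbf{Restarting policies.}
\citet{bw19} introduced wavelet driven restarts for $k=0$, and \citet{bw20}
treated all $k$. The latter is the only earlier analysis of \ADAVAW{} that we know
of. It bounds the error between consecutive restarts and then sums over these
random bins. Table~\ref{tab:compare} compares it with ours. From these two papers
we keep the idea of excluding false restarts by the shrinkage property of soft
thresholding \citep{donoho95}.

\begin{table}[ht]
\centering\small
\caption{\emph{What the two analyses of \ADAVAW{} use.}}\label{tab:compare}
\medskip
\begin{tabular}{|p{2.4cm}|p{7cm}|p{5.2cm}|}
\hline
\textbf{Task} & \citet{bw20} & \textbf{This paper}\\ \hline
Error when there is no restart &
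Besov embeddings, the minimax rates of \citet{dj98}, and a near minimaxity theorem
for soft thresholding &
The three term identity \eqref{eq:key}\\ \hline
The regression step &
Its regret bound, a log-determinant bound on the variance, and symbolic evaluation
of a determinant and its minors &
Comparison with least squares (Lemma~\ref{lem:ls})\\ \hline
Use of $TV^k$ &
A spline expansion, a count of the random bins, and H\"older's inequality across
bins &
One deterministic partition (Lemma~\ref{lem:partition})\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Aggregation of experts.}
\citet{bzw21} obtain the rate for $k=0$ by cutting the horizon into pieces on
which a strongly adaptive learner pays $\tilde O(1)$. We follow this outer plan.
\citet[Theorem~5.3]{cg22} treat all $k$, with bounds that are local and allow any
order of arrival. Theirs is the simplest earlier route to the rate for all $k$
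that we know of. It combines a sleeping experts inequality for truncated data, the
regret bound of online regression, and piecewise polynomial approximation. It
bounds the expected error of a different algorithm, so it does not yield the
theorem considered here. Of its three ingredients, we need only the last. The
recent simplifications of \citet{wzz26} and \citet{wang26} concern general curved
losses and first order path length.

\noindent\textbf{Pointwise adaptation.}
Trusting a window when its estimate agrees with those of shorter windows is the
method of \citet{lepski90}. Versions for local polynomials are due to \citet{gn97}
and to \citet{spokoiny98}, who tests the residuals. Our main step shows that the
restart rule of \ADAVAW{} already performs such a test. For $k=0$, \citet{baby25}
bound the error of a wavelet denoiser at the latest time point and derive the TV
rate from pointwise bounds.

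\noindent\textbf{Approximation theory.}
Two of our lemmas are forms of classical facts, and we prove both. Piecewise
polynomials have few nonzero wavelet coefficients \citep{dj94}, which \citet{bw20}
also use for exactly sparse trends. Approximation on a partition that balances
length and variation goes back to \citet{bs67}.

\section{Main results}

This section states the policy and its guarantee. Complete proofs are in the
appendix.

\subsection{Policy}

Let $P_L$ be the orthogonal projection of $\R^L$ onto polynomial sequences. Let
$l=2^{\lfloor\log_2L\rfloor}$, so that $L/2<l\le L$. Let $W$ be the orthogonal
$l\times l$ wavelet transform on the interval with $k+1$ vanishing moments, known
as the CDJV transform (Appendix~\ref{app:background}). For $v\in\R^L$ put
\[
  \Psi_1v=W\,(v-P_Lv)_{[1,l]},\qquad \Psi_2v=W\,(v-P_Lv)_{[L-l+1,L]} .
\]
These maps combine the \texttt{recenter}, \texttt{pack} and transform steps of
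\citet{bw20}. Both have norm at most $1$ and vanish on polynomials. Soft
thresholding, $T(x)=\mathrm{sign}(x)\max\{|x|-\tau,0\}$, acts entrywise. Finally,
let $x_i=(1,i,\ldots,i^k)^T$.

\begin{center}
\fbox{\begin{minipage}{14cm}
\ADAVAW{} \citep{bw20}. Predict $0$ in rounds $t<k$ and set $t_h=k$. For
$t=k,\ldots,n$:
\begin{enumerate}
\item The \emph{window} is $I_t=[t_h-k,t]$, of length $L=L_t\ge k+1$. With
$v=y_{I_t}\in\R^L$, predict
\[
  \hat y_t=x_L^T\Big(\mathrm{Id}+\sum_{i=1}^{L}x_ix_i^T\Big)^{-1}
  \sum_{i=1}^{L-1}v_ix_i .
\]
\item Observe $y_t$. If $\|T(\Psi_1v)\|_2+\|T(\Psi_2v)\|_2>\sigma$, then
\emph{restart} by setting $t_h=t+1$.
\end{enumerate}
\end{minipage}}
\end{center}

Step 1 is the forecaster of \citet{vovk01} and \citet{aw01}. As in the original,
the first window contains the index $0$, and we set $y_0=\theta_0=\epsilon_0=0$.
Given $\delta\in(0,1]$, let
\[
  \beta=24+\frac{8\log(8/\delta)}{\log n},\qquad
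  \lambda=\sigma\sqrt{\beta\log n}.
\]
\citet{bw20} define the policy with the \emph{local} threshold
$\tau=\sigma\sqrt{\beta\log l}$, while their proof uses the \emph{global}
threshold $\tau=\lambda$. We cover both. In either case
\begin{equation}\label{eq:sizes}
  \tau\le2\lambda,\qquad \sigma\le\lambda,\qquad
  \lambda^2\lesssim\sigma^2\log(2n/\delta).
\end{equation}

\subsection{Performance Guarantees}

Let $\kappa=1$ for the global threshold and $\kappa=\log(2n/\delta)$ for the local
one, and put
\[
  \Gamma=\kappa\,\big(B^2+\sigma^2\log(2n/\delta)\log^2n\big).
\]

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $C=n^k\|D^{k+1}\theta\|_1$. With probability at least
$1-\delta$, \ADAVAW{} satisfies
\[
  R([n])\lesssim\Gamma\,\Big(1+n^{\frac1{2k+3}}(C/\sigma)^{\frac2{2k+3}}\Big).
\]
\end{theorem}

The proof rests on one definition and two statements about it.

\begin{definition}
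An interval $F\subseteq[n]$ is \emph{flat} if $\|(\theta-p)_F\|_2\le\sigma/2$ for
some polynomial $p$.
\end{definition}

\begin{proposition}\label{prop:flat}
With probability at least $1-\delta$, every flat interval $F$ has
$R(F)\lesssim\Gamma$.
\end{proposition}

\begin{lemma}\label{lem:partition}
If $m$ is a positive integer and $m^{2k+3}\ge8nC^2/\sigma^2$, then $[n]$ can be
partitioned into at most $2m$ flat intervals.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the smallest such $m$ and sum Proposition~\ref{prop:flat} over the partition.
\end{proof}

\begin{remark}
\citet{bw20} assume $C\le C_n$ with $C_n=\Omega(1)$, and treat $k,\sigma,B$ as
constants. Theorem~\ref{thm:main} then gives their bound
$\tilde O(n^{\frac1{2k+3}}C_n^{\frac2{2k+3}})$, where $\tilde O$ hides powers of
$\log n$ and $\log(1/\delta)$. For arbitrarily small $C$ the additive term is
necessary, since a nonzero constant trend has $C=0$ and positive regret.
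\end{remark}

\section{Extensions}\label{sec:ext}

Proposition~\ref{prop:flat} does not mention total variation, so any partition
into flat intervals gives a regret bound. The following statements all hold on
its event of probability at least $1-\delta$.

\subsection{Regret on subintervals}

Applying Lemma~\ref{lem:partition} to $\theta_U$ shows that \ADAVAW{} has the kind
of spatial adaptivity that \citet{cg22} obtain by aggregation.

\begin{corollary}
For every interval $U\subseteq[n]$, with $C_U=|U|^k\|D^{k+1}\theta_U\|_1$,
\[
  R(U)\lesssim\Gamma\,\Big(1+|U|^{\frac1{2k+3}}(C_U/\sigma)^{\frac2{2k+3}}\Big).
\]
\end{corollary}

\subsection{Other sequence classes}

The Sobolev and H\"older rates follow from Theorem~\ref{thm:main} as in
\citet{bw20}, by applying $\|v\|_1\le\sqrt n\|v\|_2\le n\|v\|_\infty$ to
$v=D^{k+1}\theta$. For exact sparsity, cut $[n]$ between $i$ and $i+1$ whenever
$(D^{k+1}\theta)_i\ne0$. Then $\theta$ is a polynomial on each piece, so each
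piece is flat.

\begin{corollary}
$R([n])\lesssim\Gamma\,(1+\|D^{k+1}\theta\|_0)$.
\end{corollary}

\section{Conclusion}

The restart rule of \ADAVAW{} compares the current fit with the fits on shorter
windows. This makes every flat interval cheap, and the $TV^k$ rate comes from
counting flat intervals. We have not tried to optimize the logarithmic factors.

\appendix

\section{Background}\label{app:background}

\subsection{The wavelet transform}

We recall how $W$ is defined (\citealp[Section~4]{cdv93};
\citealp[Section~7.5]{mallat09}). It is a composition of at most $\log_2l$
orthogonal stages. A stage maps $v=(v_0,\ldots,v_{2d-1})$ to a coarse vector
$v'\in\R^d$, which enters the next stage, and a detail vector $w\in\R^d$, which is
output. The last coarse vector is also output. For an integer $\rho$ depending only
on $k$, that last vector has length at most $\rho$, and in every stage
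\begin{equation}\label{eq:stage}
  v'_i=\sum_{|s|\le\rho}h_s\,v_{2i+s},\qquad
  w_i=\sum_{|s|\le\rho}\tilde h_s\,v_{2i+s}\qquad(\rho<i<d-\rho).
\end{equation}
Here $h,\tilde h$ are fixed filters, and having $k+1$ vanishing moments means that
$\sum_s\tilde h_s\,p(s)=0$ for every polynomial $p$. We will not need the formulas
for the remaining, boundary values of $i$.

\begin{lemma}[sparsity]\label{lem:sparse}
If $g\in\R^l$ is zero on its first $\xi$ entries and a polynomial on the others,
then $\|Wg\|_1\lesssim\sqrt{\log(2l)}\,\|g\|_2$.
\end{lemma}

\begin{proof}
Suppose that the input of a stage is a polynomial on each of the ranges
$\rho<i<\xi-\rho$ and $\xi+\rho<i<2d-\rho$, for some real $0\le\xi\le2d$. This
holds at the first stage. By \eqref{eq:stage}, $v'$ is a polynomial and $w$ is zero
on each of the ranges $\rho<i<\xi/2-\rho$ and $\xi/2+\rho<i<d-\rho$. So the
hypothesis passes to the next stage with $\xi/2$ in place of $\xi$, and
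$\|w\|_0\le4\rho+2$. Hence $\|Wg\|_0\lesssim\log(2l)$. Now use Cauchy--Schwarz and
$\|Wg\|_2=\|g\|_2$.
\end{proof}

\subsection{Least squares}

Let $g_j\in\R^j$ be the last column of the symmetric matrix $P_j$. It is a
polynomial sequence, and
\begin{equation}\label{eq:reproduce}
  \ip{g_j}{p_{[t-j+1,t]}}=p(t)\quad\text{for every polynomial $p$ and every $t$.}
\end{equation}
This includes $j\le k$, where $P_j$ is the identity. For $t\ge k$, let $f_t$ be the
least squares polynomial fitted to $y$ on $I_t$.

\begin{lemma}[least squares]\label{lem:ls}
We have $\|g_j\|_2^2\lesssim1/j$. If $\|y\|_\infty\le Y$ and $t\ge k$, then
$|\hat y_t|\lesssim Y$ and $|\hat y_t-f_t(t)|\lesssim Y/L_t$.
\end{lemma}

\begin{proof}
For $L\ge k+1$ let $S=\mathrm{diag}(1,L^{-1},\ldots,L^{-k})$, $z_i=Sx_i$ and
$G_L=\frac1L\sum_{i=1}^Lz_iz_i^T$. Then $\|z_i\|_2\lesssim1$ for $i\le L$. The
matrix $G_L$ is the Gram matrix of $1,x,\ldots,x^k$ on the points
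$1/L,\ldots,L/L$, so it is positive definite. As $L\to\infty$ it converges to their
Gram matrix in $L_2(0,1)$, which is also positive definite. Therefore
$\|G_L^{-1}\|\lesssim1$ uniformly in $L$, and
\[
  \|g_L\|_2^2=(P_L)_{LL}=z_L^TG_L^{-1}z_L/L\lesssim1/L .
\]
For $j\le k$ we have $\|g_j\|_2^2=1\le k/j$.

Now take $L=L_t$, $v=y_{I_t}$, $u=\frac1L\sum_{i=1}^Lv_iz_i$ and $H=G_L+S^2/L$. Then
\[
  f_t(t)=z_L^TG_L^{-1}u,\qquad \hat y_t=z_L^TH^{-1}(u-v_Lz_L/L).
\]
The two remaining claims follow from $\|u\|_2\lesssim Y$,
$\|H^{-1}\|\le\|G_L^{-1}\|$ and
$\|G_L^{-1}-H^{-1}\|=\|H^{-1}S^2G_L^{-1}\|/L\lesssim1/L$.
\end{proof}

\section{Analysis}

\subsection{Bounding the regret on a flat interval}

By (A2), for a fixed interval $I$ and a fixed vector $w$,
\begin{equation}\label{eq:tail}
  \mathbb P\big(|\ip{w}{\epsilon_I}|>x\|w\|_2\big)\le2e^{-x^2/(2\sigma^2)}
  \qquad(x>0).
\end{equation}
Let $\cE$ be the event that $|\ip{w}{\epsilon_I}|\le\lambda\|w\|_2$ for every
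interval $I\subseteq[0,n]$ and every $w\in\R^{|I|}$ that is either $g_{|I|}$ or a
row of $\Psi_1$ or $\Psi_2$. There are at most $2n^2$ intervals and at most $4n$
vectors for each, so
\[
  \mathbb P(\cE^c)\le16n^{3-\beta/2}=16n^{-9}(\delta/8)^4\le\delta/2 .
\]
On $\cE$, the intervals of length one give $\|y\|_\infty\le Y:=B+\lambda$.

In the rest of this subsection, $F=[a,b]$ is any flat interval and $p$ is a
polynomial with $\|(\theta-p)_F\|_2\le\sigma/2$.

\begin{lemma}[error control]\label{lem:point}
On $\cE$, if $t\in F$, $t\ge k$ and there is no restart in round $t$, then
\[
  (\hat y_t-p(t))^2\lesssim\frac{Y^2}{L_t^2}
  +\lambda^2\log n\,\Big(\frac1{L_t}+\frac1{t-a+1}\Big).
\]
\end{lemma}

\begin{proof}
Let $l=2^{\lfloor\log_2L_t\rfloor}$, $j=\min\{l,t-a+1\}$ and
$K=[t-j+1,t]\subseteq F\cap I_t$. Applying \eqref{eq:reproduce} to $f_t-p$ gives
\begin{equation}\label{eq:key}
  f_t(t)-p(t)=\ip{g_j}{(\theta-p)_K}+\ip{g_j}{\epsilon_K}-\ip{g_j}{(y-f_t)_K}.
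\end{equation}
In absolute value, the first term is at most $\sigma\|g_j\|_2/2$ by flatness, and
the second is at most $\lambda\|g_j\|_2$ on $\cE$.

For the third, extend $g_j$ by zeros on the left to $g\in\R^l$. Since $W$ is
orthogonal,
\[
  \ip{g_j}{(y-f_t)_K}=\ip{Wg}{\Psi_2\,y_{I_t}}.
\]
There is no restart, so $\|\Psi_2y_{I_t}\|_\infty\le\tau+\sigma\le3\lambda$. By
Lemma~\ref{lem:sparse}, this term has absolute value at most
$3\lambda\|Wg\|_1\lesssim\lambda\sqrt{\log n}\,\|g_j\|_2$.

Lemma~\ref{lem:ls} now gives
$|\hat y_t-p(t)|\lesssim Y/L_t+\lambda\sqrt{(\log n)/j}$. Finally,
$1/j\le2/L_t+1/(t-a+1)$.
\end{proof}

Call an interval $I\subseteq[0,n]$ \emph{noisy} if
$\|\Psi_r\epsilon_I\|_\infty>\tau$ for $r=1$ or $r=2$, where $\tau$ is the
threshold for windows of length $|I|$.

\begin{lemma}[restart control]\label{lem:restart}
Apart from the first $k+1$, every restart in $F$ has a noisy window.
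\end{lemma}

\begin{proof}
After $k+1$ restarts in $F$ we have $t_h\ge a+k+1$, so $I_t\subseteq F$ in every
later round $t\in F$. Soft thresholding satisfies $|T(x+e)|\le|x|$ whenever
$|e|\le\tau$. So if such a window $I_t$ is not noisy, then
\[
  \|T(\Psi_ry_{I_t})\|_2\le\|\Psi_r\theta_{I_t}\|_2
  =\|\Psi_r(\theta-p)_{I_t}\|_2\le\sigma/2\qquad(r=1,2),
\]
and there is no restart in round $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Work on $\cE$, and let $N$ be the number of restarts in $F$. At most $N+k$ rounds
of $F$ have a restart or satisfy $t<k$. By Lemma~\ref{lem:ls}, each of them costs
$\lesssim Y^2$. The other rounds form at most $N+1$ runs, and within a run $L_t$
increases by one per round. Over these rounds, therefore,
\[
  \sum L_t^{-2}\lesssim N+1,\qquad \sum L_t^{-1}\lesssim(N+1)\log n,\qquad
  \sum(t-a+1)^{-1}\lesssim\log n .
\]
Summing Lemma~\ref{lem:point} and using $\|(\theta-p)_F\|_2\le\sigma/2$, we obtain
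\[
  R(F)\lesssim(N+1)(B^2+\lambda^2\log^2n).
\]
By \eqref{eq:sizes}, it remains to show $N\lesssim\kappa$. With the global
threshold no interval is noisy on $\cE$, because the rows of $\Psi_r$ have norm at
most $1$. Hence $N\le k+1$ by Lemma~\ref{lem:restart}. With the local threshold,
Lemma~\ref{lem:local} below gives $N\lesssim\log(2n/\delta)$ for all flat $F$,
outside a further event of probability at most $\delta/2$.
\end{proof}

\subsection{Partitioning the horizon}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Let $V_t=\|D^{k+1}\theta_{[1,t]}\|_1$, which is zero for $t\le k+1$, and let
$V=V_n=C/n^k$. If $V=0$, then $\theta$ is a polynomial and $[n]$ is flat. Otherwise
the nondecreasing map
\[
  t\mapsto\big\lceil m\,(t/n+V_t/V)\big\rceil\in[2m]
\]
has at most $2m$ level sets, each an interval. Such an interval $[a,b]$ satisfies
\[
  b-a<n/m,\qquad \|D^{k+1}\theta_{[a,b]}\|_1\le V_b-V_a<V/m .
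\]
If $b-a\le k$, it is flat by interpolation. Otherwise let $p$ interpolate $\theta$
at $a,\ldots,a+k$, and put $e=(\theta-p)_{[a,b]}$. Each of $e,De,\ldots,D^ke$ has
first entry zero. Summing differences gives $\|D^ke\|_\infty\le V/m$ and
$\|D^{i-1}e\|_\infty\le(n/m)\|D^ie\|_\infty$ for $1\le i\le k$. Thus
$\|e\|_\infty\le C/m^{k+1}$. The interval has at most $2(b-a)<2n/m$ points, so
\[
  \|e\|_2^2\le2nC^2/m^{2k+3}\le\sigma^2/4 . \qedhere
\]
\end{proof}

\section{The local threshold}

The proof is now complete for the global threshold, which is the one analyzed by
\citet{bw20}. With the local threshold a short window can be noisy with probability
that does not vanish as $n$ grows, so false restarts may occur. We show that they
do not occur many times in a row.

\begin{lemma}\label{lem:local}
Let $q=\lceil\log_2(2n/\delta)\rceil$. With the local threshold, with probability
at least $1-\delta/2$, every flat interval contains fewer than $(k+1)(q+1)$
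restarts.
\end{lemma}

\begin{proof}
An interval of length $L\le k+1$ is never noisy, since then $\Psi_1=\Psi_2=0$. By
\eqref{eq:tail} and $\beta\ge24$, an interval of length $L\ge2$ is noisy with
probability at most $\pi(L):=4l^{-11}$, where $l=2^{\lfloor\log_2L\rfloor}$.
Grouping the lengths by $l$,
\begin{equation}\label{eq:half}
  \sum_{L\ge2}L\sqrt{\pi(L)}\le\sum_{l=2,4,8,\ldots}l\cdot2l\cdot2l^{-11/2}
  =\frac4{2^{7/2}-1}<\frac12 .
\end{equation}

Suppose a flat interval contains $(k+1)(q+1)$ restarts. By
Lemma~\ref{lem:restart}, there are $(k+1)q$ consecutive restarts whose windows
$[a_i,b_i]$ are noisy. These satisfy $a_{i+1}=b_i+1-k$ and have length at least
$k+2$, so both $a_i$ and $b_i$ strictly increase.

Put $i_1=1$, and let $i_{r+1}$ be the largest $i$ with $a_i\le b_{i_r}+1$. Whenever
the indices exist, $a_{i+1}\le b_i+1<a_{i+k+2}$. So $i_r<i_{r+1}\le i_r+k+1$ until
the last window is reached, and we obtain $q$ noisy intervals
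$K_r=[a_{i_r},b_{i_r}]$ with two properties:
\begin{enumerate}
\item[(i)] $\min K_r<\min K_{r+1}\le\max K_r+1$;
\item[(ii)] $K_{r+2}$ lies strictly to the right of $K_r$, by the maximality of
$i_{r+1}$.
\end{enumerate}

Now fix any intervals $K_1,\ldots,K_q\subseteq[0,n]$ of length at least $2$ with
these properties. By (ii), those of odd index are disjoint and hence noisy
independently, and the same holds for those of even index. So all of them are noisy
with probability at most
\[
  \min\Big\{\prod_{r\text{ odd}}\pi(|K_r|),\ \prod_{r\text{ even}}\pi(|K_r|)\Big\}
  \le\prod_{r=1}^q\sqrt{\pi(|K_r|)} .
\]
Given the lengths, (i) allows at most $n\prod_r|K_r|$ choices of left endpoints. By
\eqref{eq:half}, a union bound over all lengths and positions gives probability at
most $n2^{-q}\le\delta/2$.
\end{proof}

\end{document}
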